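# A SHARP PENALTY THRESHOLD FOR THE GLOBALIZATION OF ALADIN BY STEP SIZES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global convergence theorem of Houska, Frasch, and Diehl for ALADIN asserts that three step sizes can compensate for inaccurate Hessians and Jacobians once the penalty parameter $\rho$ is large. We ask how much of this can be achieved by *any* step size rule. Consider problems without inequalities whose objective is bounded below on the feasible set and has Hessian norm at most $L<\rho$. Let ALADIN use identity scaling and positive definite Hessian approximations of condition number at most $K$. If $\rho<\frac L2(\sqrt K-1/\sqrt K)$, we construct a problem, a Hessian approximation, and an open set of starting points for which every sequence of nonnegative step sizes fails. This threshold is exact for objectives that are convex along the null space of the coupling matrix: above it, an explicit rule makes the slack-free method reach tolerance $\epsilon$ in $O(\epsilon^{-2})$ iterations. Without this convexity, $\rho>\frac L2(\sqrt K+1/\sqrt K)$ suffices. With bound constraints, zero Jacobian approximations, and step sizes in $[0,1]$, no threshold depending only on $L$ and $K$ exists for any $K>1$. We also show that the published rule can stall on a strongly convex quadratic program with exact derivatives.

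## 1. Introduction

The augmented Lagrangian based alternating direction inexact Newton method (ALADIN) was proposed in [7] for problems of the form

$$\min_x\ f(x)=\sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad Ax=\sum_{i=1}^N A_ix_i=b,\qquad h_i(x_i)\le 0,\quad i\in\{1,\dots,N\}.\tag{1.1}$$

Each iteration produces two primal directions and one dual direction, and each direction has its own step size. Theorem 2 of [7] states that a particular rule for these step sizes enforces finite termination if the penalty parameter $\rho$ is large. No accuracy is required of the Hessian and Jacobian approximations. This freedom matters in distributed computations, where accurate matrices are expensive to communicate. The theorem has been invoked in applications such as optimal power flow [5]. The toolbox [4] uses full steps by default and lists the design of distributed globalization routines as future work.

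Later global analyses restrict the matrices or change the method. For convex problems, convergence is known for constant Hessian approximations that also serve as proximal weights [8]. Du, Wu, Johansson, and Rikos [3] allow Hessian updates for strongly convex consensus problems, using a trigger that fires only finitely often. For non-convex consensus problems, Du, Wang, Zhou, and Mao [2] add an outer proximal loop. If the Hessian approximation equals the proximal weight, ALADIN is closely related to Douglas–Rachford splitting. In that setting, tight parameter ranges for non-convex problems are due to Themelis and Patrinos [9], and separate primal and dual relaxation parameters are studied by Evens, Latafat, and Patrinos [6].

These results leave open what step sizes can achieve when the two matrices differ. A negative answer has to cover all rules at once, including non-monotone rules and rules that know the solution. The model for such a statement is the example of Wächter and Biegler [10] for line search interior point methods. We are not aware of an earlier result of this kind for ALADIN.

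**Outline of the Paper and Contributions**

Section 2 reviews ALADIN and gives a counterexample to [7, Theorem 2]. Section 3 contains the main construction, a problem in two variables on which no step sizes work if the Hessian approximation is too ill-conditioned relative to $\rho$. Section 4 proves a converse for problems without inequalities. Together, these results determine the required penalty parameter exactly for objectives that are convex along the null space of $A$, and up to an additive term $L/\sqrt K$ otherwise. Section 5 shows that, with bound constraints and zero Jacobian approximations, condition numbers arbitrarily close to one can defeat all step sizes in $[0,1]$. Section 6 concludes.

**Notation**

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. A KKT point is regular if it satisfies linear independence of the active constraints, strict complementarity, and the second order sufficient condition. In examples with one agent, subscripts denote vector components.

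The class $\mathcal P(L)$ consists of the problems (1.1) without inequalities for which $A$ has full row rank, $f$ is twice continuously differentiable with $\|\nabla^2f\|\le L$ everywhere, and

$$f_{\inf}=\inf\{f(x): Ax=b\}>-\infty.$$

The subclass $\mathcal P_c(L)$ also requires $d^{\mathsf T}\nabla^2f(x)d\ge0$ for all $x$ and all $d$ with $Ad=0$. For $K\ge1$, we write

$$k(K)=\tfrac12\Big(\sqrt K-\tfrac1{\sqrt K}\Big),\qquad\text{so that}\qquad \sqrt{1+k(K)^2}=\tfrac12\Big(\sqrt K+\tfrac1{\sqrt K}\Big).$$

## 2. Review of ALADIN and Its Globalization

We use the scaling matrices $\Sigma_i=I$. Constant positive definite scalings reduce to this case by a change of variables, after which $L$ and $K$ refer to the new coordinates. We also use the constraint Jacobian approximations $C_i=0$. They are exact when no inequality is active, and they are the choice made in the numerical study of [7]. With these settings, Algorithm 2 of [7] reads as follows.

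---

**Algorithm 1: ALADIN with $\Sigma_i=I$ and $C_i=0$**

**Input:** A starting point $(x,\lambda)$ and a tolerance $\epsilon>0$.

**Repeat:**

1. Compute the minimizer $y$ of the separable problem
$$V(x,\lambda)=\min_y\ f(y)+\lambda^{\mathsf T}(Ay-b)+\frac\rho2\|y-x\|^2\quad\text{s.t.}\quad h_i(y_i)\le0\ \text{ for all } i.\tag{2.1}$$
Set $p=y-x$ and $r=Ay-b$.
2. Stop if $\|r\|_1\le\epsilon$ and $\rho\|p\|_1\le\epsilon$.
3. Select a block diagonal matrix $H\succ0$ and set $g=-A^{\mathsf T}\lambda-\rho p$.
4. Solve
$$\min_{\Delta y,s}\ \frac12\Delta y^{\mathsf T}H\Delta y+g^{\mathsf T}\Delta y+\lambda^{\mathsf T}s+\frac\mu2\|s\|^2\quad\text{s.t.}\quad A(y+\Delta y)=b+s,$$
and denote the multiplier of the constraint by $\lambda+\Delta\lambda$.
5. Select $\alpha_1,\alpha_2,\alpha_3\ge0$ and continue with
$$x^+=x+\alpha_1p+\alpha_2\Delta y,\qquad \lambda^+=\lambda+\alpha_3\Delta\lambda.$$

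---

The vector $g$ is the modified gradient of [7], rewritten with the stationarity condition of (2.1). Step 4 is equivalent to

$$H\Delta y+A^{\mathsf T}\Delta\lambda=\rho p,\qquad A\Delta y=-r+\mu^{-1}\Delta\lambda.\tag{2.2}$$

We include the slack-free variant $\mu=\infty$ of [7, Section 5], for which $s=0$ and $\mu^{-1}=0$. Eliminating $\Delta y$ gives

$$\big(AH^{-1}A^{\mathsf T}+\mu^{-1}I\big)\Delta\lambda=r+\rho AH^{-1}p.\tag{2.3}$$

The step size rule of [7] uses the merit function

$$\Phi(x)=f(x)+\bar\lambda\|Ax-b\|_1+\bar\kappa\sum_{i,j}\max\{0,(h_i(x_i))_j\}$$

with large weights $\bar\lambda,\bar\kappa$. It tries $\alpha=(1,1,1)$ and then $\alpha=(1,0,0)$, and accepts a trial only if $\Phi$ decreases sufficiently. If both trials fail, it keeps $x$ and chooses $\alpha_3\in(0,1]$ by maximizing $V(x,\cdot)$ along $\Delta\lambda$.

The convergence proof needs these dual steps to approach a maximizer of $V(x,\cdot)$. However, the gradient of this function is $r$, whereas (2.3) contains the additional term $\rho AH^{-1}p$. The two terms can cancel.

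**EXAMPLE 2.1.** Consider the problem with two scalar agents

$$\min_x\ \tfrac12(x_1-2)^2+(x_2-2)^2\quad\text{s.t.}\quad x_1-x_2=0,\quad x_1\le1.$$

Its solution $(1,1)$ is regular, with equality multiplier $-2$ and inequality multiplier $3$. Take the exact Hessian $H=\operatorname{diag}(1,2)$ and any $\rho>1$, $\mu>0$, $\bar\lambda\ge22$, and $\bar\kappa>6$. Then $\Phi$ is a coercive exact penalty function. Start at $x=0$, $\lambda=0$. The point $x$ is its own projection onto the feasible set, and this projection is regular, as [7, Theorem 2] requires.

Step 1 gives $y=\big(\frac2{1+\rho},\frac4{2+\rho}\big)$. The inequality is inactive, so $C_i=0$ is exact. Step 4 gives $y+\Delta y=(2,2)$ and $\Delta\lambda=0$. The first trial is rejected because $\Phi(2,2)=\bar\kappa>6=\Phi(0)$. The second is rejected because convexity of $f$ yields

$$\Phi(y)-\Phi(0)\ \ge\ -2y_1-4y_2+\bar\lambda|y_1-y_2|=\frac{2\bar\lambda\rho-20\rho-24}{(1+\rho)(2+\rho)}>0.$$

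The dual step changes nothing. Hence, for $\epsilon<|y_1-y_2|$, the same iteration is repeated forever.

The failure persists on a neighborhood of the starting point. There, both rejections remain strict and $\lambda+\Delta\lambda=\lambda/(1+\frac32\mu)$. Thus $x$ stays fixed, and no $\alpha_3\in[0,1]$ increases $|\lambda|$. ◇

This example shows that [7, Theorem 2] is false as stated. The remaining sections examine whether a different step size rule could restore it.

## 3. A Problem on Which All Step Sizes Fail

For $\delta>0$, consider the problem with one agent

$$\min_{x\in\mathbb R^2}\ -x_1x_2+\psi(x_1)\quad\text{s.t.}\quad x_2=0,\qquad\text{where}\quad\psi(t)=\delta\sqrt{1+t^2}.\tag{3.1}$$

It belongs to $\mathcal P_c(1+\delta)$. Its only KKT point is $(x^*,\lambda^*)=0$, which is a regular global minimizer. The bilinear term is borrowed from Example 2.1 of [7], where it makes ADMM diverge. As in that example, the objective is unbounded below outside the feasible set.

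The Hessian approximations will be multiples of

$$M_k=\begin{pmatrix}1&k\\k&1+2k^2\end{pmatrix},\qquad k>0.$$

The eigenvalues of $M_k$ are $1+k^2\pm k\sqrt{1+k^2}$. Its condition number is therefore $(\sqrt{1+k^2}+k)^2$, which equals $K$ for $k=k(K)$.

The idea is to find a convex region whose recession cone contains all three search directions at every point of the region. No step, however long, can then leave it.

**THEOREM 1.** *Let $\delta>0$, $\mu_0>0$, and $1+\delta<\bar\rho<k$. There are constants $\omega>0$, $\bar\eta>0$, and $\bar\nu\ge0$ with the following property. Apply Algorithm 1 to (3.1), starting in*

$$\mathcal S=\{(x,\lambda):\ x_1\ge0,\ \ \lambda\le0,\ \ x_1-\lambda>\bar\nu,\ \ x_2\ge-\omega(x_1-\lambda)\}.$$

*In each iteration, let the parameters be chosen arbitrarily subject to*

$$\rho\in(1+\delta,\bar\rho],\qquad\mu\in[\mu_0,\infty],\qquad H=\eta M_k\ \text{ with }\ 0<\eta\le\bar\eta,\qquad\alpha_1,\alpha_2,\alpha_3\ge0.$$

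*Then all iterates lie in $\mathcal S$, the quantity $x_1-\lambda$ never decreases, and the coupling residual satisfies $r\ge(x_1-\lambda)/k$. In particular, the algorithm does not terminate for small $\epsilon$. If $\delta$ is sufficiently small in terms of $\bar\rho$ and $k$, one can take $\bar\nu=0$.*

*Proof.* Write $\nu=x_1-\lambda$ and define

$$\tau=\frac{\bar\rho+k}2,\qquad\omega=\frac12\Big(\frac1{\bar\rho}-\frac1\tau\Big),\qquad\bar\eta=\min\Big\{\frac{k-\tau}{(1+k^2)(1+\delta\tau)},\ \frac{\omega}{1+\delta\tau+k/\mu_0}\Big\}.$$

Set $\bar\nu=0$ if $\delta\tau/(\tau-1)\le\omega$, and $\bar\nu=\delta/\omega$ otherwise. Since $0\le\psi'(t)\le\delta\min\{1,t\}$ for $t\ge0$, both cases give

$$\psi'\Big(\frac{\tau\nu}{\tau-1}\Big)\le\omega\nu\qquad\text{for all }\nu>\bar\nu.\tag{3.2}$$

Fix $(x,\lambda)\in\mathcal S$, and note that $0\le x_1\le\nu$.

*Part 1: The decoupled step.* Problem (2.1) is strongly convex, and its optimality conditions are

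$$\rho p_1+\psi'(x_1+p_1)=x_2+p_2=r,\qquad\rho p_2=\nu+p_1.\tag{3.3}$$

Thus $p_1$ is the zero of the strictly increasing function

$$F(t)=\rho t+\psi'(x_1+t)-x_2-\frac{\nu+t}\rho.$$

The number $t_0=\nu/(\rho\tau-1)$ satisfies

$$\frac{\nu+t_0}\rho=\tau t_0,\qquad(\tau-\rho)t_0\ge\Big(\frac1\rho-\frac1\tau\Big)\nu\ge2\omega\nu,\qquad x_1+t_0\le\frac{\tau\nu}{\tau-1}.$$

Together with (3.2) and $-x_2\le\omega\nu$, this gives $F(t_0)\le-2\omega\nu+\omega\nu+\omega\nu=0$. Hence $p_1\ge t_0>0$, and therefore

$$0<x_1+p_1\le\nu+p_1\le\rho\tau p_1.$$

Substitution into (3.3) yields

$$0<p_2\le\tau p_1,\qquad\frac\nu\tau\le\rho p_1\le r\le(1+\delta\tau)\rho p_1.\tag{3.4}$$

*Part 2: The coupled step.* Put $\zeta=\eta(1+k^2)$. System (2.2) is equivalent to

$$\Delta y_1=\frac{\rho p_1}\eta-k\Delta y_2,\qquad\Delta y_2=-r+\frac{\Delta\lambda}\mu,\qquad\Big(1+\frac\zeta\mu\Big)\Delta\lambda=\rho(p_2-kp_1)+\zeta r.$$

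By (3.4), the last right-hand side is at least $-k\rho p_1$. It is at most

$$\big(\tau-k+\zeta(1+\delta\tau)\big)\rho p_1\le0,$$

by the choice of $\bar\eta$. Consequently,

$$-k\rho p_1\le\Delta\lambda\le0,\qquad0\le-\Delta y_2\le\Big(1+\delta\tau+\frac k{\mu_0}\Big)\rho p_1,\qquad\Delta y_1\ge\frac{\rho p_1}\eta.$$

The choice of $\bar\eta$ now also gives $\Delta y_2+\omega\Delta y_1\ge0$.

*Part 3: Invariance.* By Parts 1 and 2, each of the linear functions

$$x_1,\qquad-\lambda,\qquad x_2+\omega(x_1-\lambda)$$

is nondecreasing along each of the directions $(p,0)$, $(\Delta y,0)$, and $(0,\Delta\lambda)$. For all nonnegative step sizes, it follows that $(x^+,\lambda^+)\in\mathcal S$ and $\nu^+\ge\nu$. The residual bound follows from (3.4) and $\tau<k$. □

The set $\mathcal S$ has nonempty interior. It also contains points with $x=x^*$, so even an exact primal initialization does not help. If $\bar\nu=0$, its interior comes arbitrarily close to the primal-dual solution.

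Moreover, $\delta$ can be fixed before $\bar\rho$. Thus, on one fixed problem, every bounded range of penalty parameters above $1+\delta$ is defeated by some constant positive definite Hessian approximation.

## 4. Global Convergence Above the Threshold

This section proves a converse of Theorem 1. The problem belongs to $\mathcal P(L)$, the parameter $\rho>L$ is constant, and $\mu=\infty$. The matrix $H\succ0$ may change arbitrarily between iterations, provided that its condition number is at most $K$. No bound on its norm is needed. We write

$$k=k(K),\qquad c=\frac1{\sqrt{1+k^2}}=\frac{2\sqrt K}{K+1},\qquad d=p+\Delta y,\qquad w=A^{\mathsf T}\Delta\lambda.$$

We use the Kantorovich inequality in the form

$$u^{\mathsf T}Hu\ge c\,\|u\|\,\|Hu\|\qquad\text{for all }u.\tag{4.1}$$

To verify it, let the spectrum of $H$ lie in $[\ell,K\ell]$. Then $(H-\ell I)(K\ell I-H)\succeq0$, and hence

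$$(K+1)\ell\,u^{\mathsf T}Hu\ge\|Hu\|^2+K\ell^2\|u\|^2\ge2\sqrt K\,\ell\,\|u\|\|Hu\|.$$

If $Ax=b$, then $r=Ap$ and $Ad=0$. In particular, $d^{\mathsf T}w=0$, and the algorithm stops if $p=0$. The derivative of $V(x,\cdot)$ along $\Delta\lambda$ is $p^{\mathsf T}w$, which can be negative. The next two lemmas show that the primal direction $d$ is useful whenever the dual direction is not. For a parameter $\theta\in(0,1)$, the two cases are distinguished by the test

$$p^{\mathsf T}d\ \ge\ (1-\theta)\,\|p\|\max\{\|p\|,\ c\|d\|\}.\tag{4.2}$$

**LEMMA 2.** *Let $Ax=b$ and $p\ne0$. If (4.2) fails, then*

$$p^{\mathsf T}w>\theta\rho\|p\|^2\qquad\text{and}\qquad p^{\mathsf T}w\ge\frac{\theta c}6\|p\|\|w\|.$$

*Proof.* Put $v=H\Delta y=\rho p-w$. Suppose that $p^{\mathsf T}w\le\theta\rho\|p\|^2$. Then $p^{\mathsf T}v\ge(1-\theta)\rho\|p\|^2$, and so $\|v\|\ge(1-\theta)\rho\|p\|$. From $d^{\mathsf T}w=0$ and (4.1), we obtain

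$$\rho\,p^{\mathsf T}d=v^{\mathsf T}d=p^{\mathsf T}v+\Delta y^{\mathsf T}v\ge(1-\theta)\rho\|p\|\big(\|p\|+c\|\Delta y\|\big).$$

Since $\|p\|+c\|\Delta y\|\ge\max\{\|p\|,c\|d\|\}$, this implies (4.2), a contradiction. The first inequality follows.

If $\|v\|\le2\rho\|p\|/c$, then $\|w\|\le3\rho\|p\|/c$, and the second inequality follows from the first. Otherwise, $\rho\|p\|<\frac c2\|v\|$ and $\|w\|\le\frac32\|v\|$. In this case,

$$p^{\mathsf T}w=-\Delta y^{\mathsf T}w=\Delta y^{\mathsf T}(v-\rho p)\ge\frac c2\|\Delta y\|\|v\|\ge\frac c3\|\Delta y\|\|w\|.$$

It remains to show that $\|\Delta y\|>\frac\theta2\|p\|$. If this were false, we would have $p^{\mathsf T}d\ge(1-\frac\theta2)\|p\|^2$ and $\|d\|\le(1+\frac\theta2)\|p\|$. These bounds imply (4.2), because $(1-\theta)(1+\frac\theta2)\le1-\frac\theta2$. □

Next, put $a=(1-\theta)c$ and define

$$\sigma=\begin{cases}a-\dfrac L\rho\sqrt{1-a^2}&\text{for the class }\mathcal P_c(L),\\[2mm]a-\dfrac L\rho&\text{for the class }\mathcal P(L).\end{cases}\tag{4.3}$$

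For small $\theta$, this number is positive if $\rho>Lk$ in the first case, and if $\rho>L\sqrt{1+k^2}$ in the second.

**LEMMA 3.** *Let $Ax=b$ and $p\ne0$. If (4.2) holds, then $\|d\|\ge(1-\theta)\|p\|$ and*

$$\nabla f(x)^{\mathsf T}d\le-\sigma\rho\|p\|\|d\|.$$

*Proof.* The bound on $\|d\|$ follows from the Cauchy–Schwarz inequality. Let $e=d/\|d\|$ and $B=\int_0^1\nabla^2f(x+tp)\,dt$. Stationarity in (2.1) gives $\nabla f(x)+Bp+A^{\mathsf T}\lambda+\rho p=0$. Since $Ae=0$,

$$-\nabla f(x)^{\mathsf T}e=\rho\,p^{\mathsf T}e+e^{\mathsf T}Bp,\qquad\text{where }p^{\mathsf T}e\ge a\|p\|.$$

For $\mathcal P(L)$, use $e^{\mathsf T}Bp\ge-L\|p\|$. For $\mathcal P_c(L)$, write $p=(p^{\mathsf T}e)e+p_\perp$. Then $e^{\mathsf T}Be\ge0$ gives

$$e^{\mathsf T}Bp\ge-L\|p_\perp\|\ge-L\sqrt{1-a^2}\,\|p\|.\qquad\square$$

The resulting rule needs only inner products of vectors that are available after Step 4. It solves no additional subproblems.

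---

**Algorithm 2: Step Size Rule**

**Initialization:** Fix $\theta\in(0,1)$ such that $\sigma>0$.

a) If $Ax\ne b$, return $\alpha_1=\alpha_2=1$ and $\alpha_3=0$.

b) Otherwise, if (4.2) holds, return $\alpha_1=\alpha_2=\sigma\|p\|/\|d\|$ and $\alpha_3=0$.

c) Otherwise, return $\alpha_1=\alpha_2=0$ and $\alpha_3=\min\{1,\ (\rho-L)\,p^{\mathsf T}w/\|w\|^2\}$.

---

**THEOREM 4.** *Let $\rho>L$ and $\mu=\infty$, and let all matrices $H\succ0$ have condition number at most $K$. Assume that either*

- *the problem belongs to $\mathcal P_c(L)$ and $\rho>\frac L2(\sqrt K-1/\sqrt K)$, or*
- *the problem belongs to $\mathcal P(L)$ and $\rho>\frac L2(\sqrt K+1/\sqrt K)$.*

*Then Algorithm 2 returns step sizes in $[0,1]$. With these step sizes, Algorithm 1 terminates from every starting point after $O(\epsilon^{-2})$ iterations.*

*Proof.* The step sizes lie in $[0,1]$ by Lemmas 2 and 3 and $\sigma\le1-\theta$. Step a) produces a feasible $x$, and Steps b) and c) preserve feasibility. We may therefore assume that $Ax=b$.

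Let $q$ be the objective of (2.1). Its Hessian lies between $(\rho-L)I$ and $2\rho I$, and $q(x)=f(x)$. Hence the gap $\Gamma=f(x)-V(x,\lambda)$ satisfies

$$0\le\Gamma\le\rho\|p\|^2.\tag{4.4}$$

Put $\gamma=1-L/\rho$. We show that both remaining steps decrease

$$\Psi=f(x)+\frac{\sigma^2\gamma^2}4\,\Gamma\ \ge\ f_{\inf}.$$

*Part 1: Step b).* Here $\|x^+-x\|=\sigma\|p\|$, and Lemma 3 gives

$$f(x^+)\le f(x)-\sigma^2\rho\|p\|^2+\frac L2\sigma^2\|p\|^2\le f(x)-\frac{\sigma^2\rho}2\|p\|^2.$$

Since $\lambda$ is unchanged, $\nabla f(x^++p^+)+\rho p^+=\nabla f(x+p)+\rho p$. It follows that

$$(\rho-L)\|p^+-p\|\le L\|x^+-x\|\le L\|p\|,$$

and thus $\|p^+\|\le\|p\|/\gamma$. By (4.4), $\Gamma^+-\Gamma\le\rho\|p\|^2/\gamma^2$. Therefore

$$\Psi^+\le\Psi-\frac{\sigma^2\rho}4\|p\|^2.$$

*Part 2: Step c).* Strong convexity of $q$ gives

$$\begin{aligned}V(x,\lambda^+)&=\min_u\ \big\{q(u)+\alpha_3w^{\mathsf T}(u-x)\big\}\\&\ge V(x,\lambda)+\alpha_3p^{\mathsf T}w-\frac{\alpha_3^2\|w\|^2}{2(\rho-L)}\ \ge\ V(x,\lambda)+\frac{\alpha_3}2p^{\mathsf T}w.\end{aligned}$$

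By Lemma 2, the last term is at least $\frac\theta2\rho\|p\|^2$ if $\alpha_3=1$, and at least $\frac1{72}\gamma\theta^2c^2\rho\|p\|^2$ otherwise. The second bound is the smaller one. Since $x$ is unchanged,

$$\Psi^+\le\Psi-\frac{\sigma^2\gamma^3\theta^2c^2}{288}\,\rho\|p\|^2.$$

By Part 1, this inequality also holds in Step b). Let $\Psi_0$ be the value at the first feasible iterate. Summing over all steps taken from that iterate onward gives

$$\sum_j\rho\|p^{(j)}\|^2\le\frac{288\,(\Psi_0-f_{\inf})}{\sigma^2\gamma^3\theta^2c^2}.$$

Since $r=Ap$, every iteration that fails the stopping test has $\|p\|$ bounded below by a fixed positive multiple of $\epsilon$. This proves the iteration bound. □

To combine the two theorems, call a number $\rho>L$ *sufficient* for a problem class and a bound $K$ if the following holds. For every problem in the class, every starting point, every tolerance, and every sequence of block diagonal matrices $H\succ0$ with condition numbers at most $K$, some nonnegative step sizes make Algorithm 1 with $\mu=\infty$ terminate.

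**COROLLARY 5.** *Let $\rho>L>0$ and $K\ge1$.*

1. *If $\rho<\frac L2(\sqrt K-1/\sqrt K)$, then $\rho$ is sufficient for neither $\mathcal P_c(L)$ nor $\mathcal P(L)$.*
2. *If $\rho>\frac L2(\sqrt K-1/\sqrt K)$, then $\rho$ is sufficient for $\mathcal P_c(L)$.*
3. *If $\rho>\frac L2(\sqrt K+1/\sqrt K)$, then $\rho$ is sufficient for $\mathcal P(L)$.*

*Proof.* For the first statement, choose $\delta>0$ such that $\bar\rho=(1+\delta)\rho/L<k(K)$, and apply Theorem 1 with penalty parameter $\bar\rho$. Then multiply the objective, the penalty parameter, $H$, and $\lambda$ by $L/(1+\delta)$. This leaves the primal iterates unchanged and gives a problem in $\mathcal P_c(L)$. The other statements follow from Theorem 4. □

**REMARK 4.1.** The same bounds apply if $\mu$ must be finite but may be chosen sufficiently large. Theorem 1 already covers finite $\mu$. For the converse, fix the problem, the starting point, the tolerance, and the sequence of matrices $H$. Record the finitely many step sizes of the run with $\mu=\infty$ and tolerance $\epsilon/2$. With these step sizes, the iterates depend continuously on $\mu^{-1}$ at zero, because (2.2) is nonsingular. The run therefore meets the tolerance $\epsilon$ for all sufficiently large $\mu$.

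## 5. Inequality Constraints

With $C_i=0$, active inequalities are invisible to the matrix in (2.2). This section shows that the threshold can then be infinite. Consider

$$\min_{x\in\mathbb R^2}\ -\tfrac12x_1^2\quad\text{s.t.}\quad\varphi x_1+x_2=0,\quad-1\le x_2\le1,\tag{5.1}$$

with one agent and $\varphi>0$. Here $L=1$, the feasible set is compact, and the two local minimizers $\pm(1/\varphi,-1)$ are regular.

**THEOREM 6.** *Let $K>1$, $\bar\rho>1$, and $\mu_0>0$. There exist $\varphi>0$, a constant matrix $H\succ0$ of condition number at most $K$, and a nonempty open set of starting points with the following property. Algorithm 1 applied to (5.1) satisfies $r\ge1$ in every iteration, for all iteration-dependent choices*

$$\rho\in(1,\bar\rho],\qquad\mu\in[\mu_0,\infty],\qquad\alpha_1\in[0,1],\qquad\alpha_2,\alpha_3\ge0.$$

*Proof.* Define

$$k=\min\{1,k(K)\},\qquad\varphi=\frac k{16\bar\rho},\qquad\eta=\frac\varphi{1+2/\mu_0},\qquad H=\eta M_k.$$

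With $\nu=x_1-\varphi\lambda$, consider the set

$$\mathcal S=\{(x,\lambda):\ x_1\ge0,\ \ \lambda\le0,\ \ \varphi\nu\ge2\bar\rho,\ \ |x_2|\le2\varphi\nu\}.$$

It has nonempty interior. We show that $r\ge1$ on $\mathcal S$ and that $\mathcal S$ is invariant.

*Part 1: The decoupled step.* Step 1 gives $(\rho-1)p_1=\nu$ and $|y_2|\le1$. Hence $\nu\le\bar\rho p_1$ and $\varphi p_1\ge2$. Since $0\le x_1\le\nu$, we also have $p_1\le y_1\le\rho p_1$. Using $r=\varphi y_1+y_2$ and $\varphi\le\frac1{16}$, we obtain

$$1\le r\le\rho p_1,\qquad|p_2|\le1+2\varphi\nu\le4\varphi\nu\le\frac k4p_1.\tag{5.2}$$

*Part 2: The coupled step.* Put $\zeta=\eta(1+k^2)\le k/8$. Then $\zeta AH^{-1}=(-u_1,u_2)$, where

$$u_1=k-\varphi(1+2k^2)\in\big[\tfrac k2,k\big],\qquad u_2=1-k\varphi\in\big[\tfrac{15}{16},1\big].$$

Multiplying (2.3) by $\zeta$ gives

$$\Big(u_2-\varphi u_1+\frac\zeta\mu\Big)\Delta\lambda=\zeta r+\rho(u_2p_2-u_1p_1).$$

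The coefficient on the left is at least $\frac78$. By (5.2), the right-hand side lies in $[-\frac54\rho p_1,0]$. Hence $-2\rho p_1\le\Delta\lambda\le0$, and the number $\xi=r-\Delta\lambda/\mu$ satisfies

$$0\le\xi\le(1+2/\mu_0)\rho p_1=\varphi\rho p_1/\eta.$$

The last and first rows of (2.2) now give

$$\Delta y_2=-\varphi\Delta y_1-\xi,\qquad\eta(1-k\varphi)\Delta y_1=\rho p_1-\varphi\Delta\lambda+\eta k\xi.$$

It follows that $\Delta y_1\ge\rho p_1/\eta$, and then that $|\Delta y_2|\le2\varphi\Delta y_1$.

*Part 3: Invariance.* We have $x_1^+\ge x_1$, $\lambda^+\le\lambda$, and $\nu^+\ge\nu+\alpha_2\Delta y_1$. Since $\alpha_1\in[0,1]$,

$$|x_2^+|\le(1-\alpha_1)|x_2|+\alpha_1|y_2|+\alpha_2|\Delta y_2|\le2\varphi\nu+2\varphi\alpha_2\Delta y_1\le2\varphi\nu^+.$$

Thus $(x^+,\lambda^+)\in\mathcal S$. □

The assumption $K>1$ cannot be dropped. For a multiple of the identity, suitable step sizes reproduce a proximal method with inner dual ascent, an approach that goes back to Bertsekas [1].

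**PROPOSITION 7.** *Let (1.1) be feasible and bounded below, with affine functions $h_i$ and a matrix $A$ of full row rank. Let $f$ be twice continuously differentiable with $\|\nabla^2f\|\le L<\rho$. If $\mu=\infty$ and $H=\eta I$ for a constant $\eta>0$, then for every starting point and tolerance there are step sizes in $[0,1]$ for which Algorithm 1 terminates.*

*Proof.* One step with $\alpha_1=\alpha_2=1$ gives $Ax=b$. Let $Q$ be the orthogonal projector onto the range of $A^{\mathsf T}$. System (2.2) then yields

$$p+\Delta y=(1+\rho/\eta)(I-Q)p,\qquad A^{\mathsf T}\Delta\lambda=(\rho+\eta)Qp.$$

The primal step $\alpha_1=\alpha_2=\eta/(\rho+\eta)$, $\alpha_3=0$ therefore replaces $x$ by the projection of $y$ onto $\{Ax=b\}$.

The dual step $\alpha_1=\alpha_2=0$, $\alpha_3=(\rho-L)/(\rho+\eta)$ adds $(\rho-L)Qp$ to $A^{\mathsf T}\lambda$. As a function of $A^{\mathsf T}\lambda$ on the range of $A^{\mathsf T}$, the value $V$ is concave, and its gradient $Qp$ has Lipschitz constant $1/(\rho-L)$. The dual step is thus a standard gradient ascent step.

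Let $z(x)$ and $Z(x)$ be the minimizer and minimum of $f(z)+\frac\rho2\|z-x\|^2$ over the feasible set of (1.1). This problem is strongly convex with affine constraints, so $V(x,\cdot)$ attains the maximum $Z(x)$. Repeated dual steps give $V\to Z(x)$. They also give $y\to z(x)$, because

$$\tfrac{\rho-L}2\|y-z(x)\|^2\le Z(x)-V(x,\lambda).$$

In round $j$, put $z^{(j)}=z(x^{(j)})$, take dual steps until $\|y-z^{(j)}\|\le2^{-j}$, and then take one primal step. Since projections are nonexpansive, $\|x^{(j+1)}-z^{(j)}\|\le2^{-j}$. Hence

$$Z(x^{(j+1)})\le f(z^{(j)})+\tfrac\rho24^{-j}=Z(x^{(j)})-\tfrac\rho2\|z^{(j)}-x^{(j)}\|^2+\tfrac\rho24^{-j}.$$

As $Z$ is bounded below, $z^{(j)}-x^{(j)}\to0$. Thus $p$ and $r=Ap$ tend to zero along the primal steps, and the stopping test is eventually met. □

## 6. Conclusions

Step sizes alone cannot make ALADIN globally convergent for arbitrary positive definite Hessian approximations. Without inequalities, and for $\rho>L$, a guarantee for all approximations of condition number at most $K$ requires $\rho\ge\frac L2(\sqrt K-1/\sqrt K)$. For objectives that are convex along the null space of the coupling matrix, Algorithm 2 provides such a guarantee for the slack-free method at every larger $\rho$. With bound constraints, zero Jacobian approximations, and step sizes in $[0,1]$, no bound in terms of $L$ and $K$ suffices once $K>1$.

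We have not settled the case of equality. For the full class $\mathcal P(L)$, an interval of length at most $L/\sqrt K$ also remains between the lower and upper bounds. Finally, Theorems 1 and 6 use inexact matrices. With exact derivatives, Example 2.1 rules out the published step size rule, but it does not rule out others.
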